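# Approximate Capacity-Distortion Region of Two-User MIMO Gaussian Multiple-Access ISAC With Arbitrarily Correlated Additive States

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider integrated sensing and communication (ISAC) over a two-user multiple access channel, in which each transmitter sends a message and estimates a parameter from its echoes. The states at the three terminals are additive and may be arbitrarily correlated with each other and with the parameters. For multi-antenna Gaussian channels with nonsingular state covariance and squared-error distortion, we approximate the capacity-distortion region by an explicit family of pentagons. The gap depends only on the dimensions if one of the two links between the transmitters carries at least one bit, or if both are absent. Otherwise it grows logarithmically as the stronger link weakens, and this growth is unavoidable for our formula. For linear finite-field channels with uniform states, the same formula gives the exact region at zero Hamming distortion. Examples show that the inner and outer bounds of Liu, Li, Liu, Ong, and Yener can both be arbitrarily far from the true region.

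**Index Terms**—Integrated sensing and communication, multiple access channels, generalized feedback, correlated states, capacity-distortion region.

## I. Introduction

In integrated sensing and communication (ISAC), one signal both carries data and probes the environment. Kobayashi, Caire, and Kramer [2] modeled the echo as generalized feedback and found the optimal tradeoff between rate and sensing distortion for one transmitter. A second transmitter changes the problem in three ways. Its signal disturbs the echo of the first. The two can tell each other what they have sensed. Finally, what they sense may help the receiver to remove its own interference.

For the multiple access channel (MAC), Kobayashi *et al.* [3] gave an inner bound based on message cooperation and an outer bound based on dependence balance. Ahmadipour and Wigger [4] let the transmitters exchange compressed echoes. Liu, Li, Liu, Ong, and Yener [1] added cooperative retransmission of these descriptions and, following [5], [6], private descriptions for the receiver. They also tightened the outer bound. Their bounds do not meet, and they left the capacity-distortion region open.

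Many Gaussian network problems have been solved to within a constant gap, often with a linear finite-field model as a guide [7]. The closest such results concern the scalar MAC with cooperating transmitters [8], scalar three-way channels [9], and the doubly dirty MAC with conferencing [10]. None of them has a sensing requirement. We are not aware of an earlier characterization for multiple-access ISAC that allows the receiver's state to be arbitrarily correlated with the echoes. This correlation is what makes the sensed state useful for communication, and it motivates the scheme of [1].

### A. Contributions

We treat two classes of channels with additive states.

- For Gaussian channels with any numbers of antennas and any nonsingular state covariance, Theorem 1 determines the region under squared-error distortion to within $\kappa\Lambda$ bits. This gap applies to each rate and to the logarithm of each excess distortion. The constant $\kappa$ depends only on the dimensions. The factor $\Lambda$ equals one unless the stronger link between the transmitters has rate $\eta\in(0,1)$, in which case $\Lambda=1+\log(1/\eta)$. Example 4 shows that this logarithm is necessary for our formula.
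- For linear finite-field channels with uniform states, Theorem 2 gives the exact region at zero Hamming distortion. Examples 1 and 2 use it to show that both bounds of [1] can be loose by an unbounded amount.

The main new element is the coding scheme, in which the receiver does not decode the state descriptions. The transmitters cancel their effect on the receiver with signals sent one frame in advance. They then deliver the descriptions in reverse time order, which makes the cancellation causal.

Several ingredients are borrowed. The converse uses the idea of dependence balance [11]. The scheme uses identical linear hashes at two encoders [12], the forwarding of noise learned through feedback [13], hash-and-forward relaying [14], encoding by inverse binning [15], and codebook pruning [16].

### B. Organization and Notation

Section II gives the model, Section III the results, and Section IV the examples. Section V concludes. The theorems are proved in the appendices.

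For $k\in\{1,2\}$, let $\bar k=3-k$. We write $[x]^+=\max\{x,0\}$, and logarithms have base 2.

## II. System Model

We use the model of [1] with the channel law

$$Y=\mathsf H_1X_1+\mathsf H_2X_2+S_0,\qquad Z_k=\mathsf G_kX_{\bar k}+S_k,\quad k\in\{1,2\}.\tag{1}$$

Here $X_k$ and $Z_k$ are the input and the echo of transmitter $k$, and $Y$ is the output at the receiver. All are vectors, and the matrices are known. Transmitter $k$ estimates a parameter vector $S_{T_k}$. The tuples $(S_0,S_1,S_2,S_{T_1},S_{T_2})$ are i.i.d. over time and independent of the messages.

**Definition 1.** A $(2^{nR_1},2^{nR_2},n)$ code has independent uniform messages $W_k\in[1:2^{nR_k}]$. The input $X_{k,i}$ is a function of $(W_k,Z_k^{i-1})$. The receiver decodes both messages from $Y^n$, and transmitter $k$ estimates $S_{T_k}^n$ from $(X_k^n,Z_k^n)$.

The conditional law of $S_{T_k}^n$ given $(W_k,Z_k^n)$ depends on $W_k$ only through $X_k^n$. We may therefore let the estimator use $W_k$.

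**Definition 2.** The capacity-distortion region $\mathcal C(D_1,D_2)$ is the closure of the set of rate pairs of code sequences with vanishing error probability and with expected per-letter distortions asymptotically at most $D_1,D_2$.

We study two classes of channels.

1. *Gaussian channels.* All vectors are real. The states and parameters are centered and jointly Gaussian, and $(S_0,S_1,S_2)$ has a nonsingular covariance matrix. The inputs satisfy $\frac1n\sum_i\mathbb E\|X_{k,i}\|^2\le1$, and the distortion is squared error. Let $m$ be the sum of the dimensions of $X_1,X_2,Y,Z_1,Z_2,S_{T_1},S_{T_2}$.
2. *Finite-field channels.* All vectors are over $\mathbb F_q$. The states and parameters are arbitrary linear functions of a uniform vector $S$. The distortion is Hamming distortion.

**Remark 1.** A known linear function of $X_k$ in $Z_k$ can be subtracted and is therefore omitted. The additive states model noise, external interference, and target returns of a known probing waveform. States that multiply the data-carrying inputs are not covered.

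## III. Main Results

### A. The Rate Region

All single-letter quantities are evaluated under a fixed *reference law*. Under this law, $X_1$, $X_2$, and the states are independent. The inputs are uniform in the finite-field case and have i.i.d. $\mathcal N(0,1/m)$ entries in the Gaussian case. Write $X=(X_1,X_2)$ and $E_k=(X_k,Z_k)$.

We use a variable $T_k$ for what transmitter $k$ must learn, and a variable $V$ for what the transmitters then have in common.

In the finite-field case, let $\Omega=(X,S)$ and $\Theta_k=T_k=S_{T_k}$. Let $V$ consist of the linear functions of $\Omega$ that are computable both from $(E_1,T_1)$ and from $(E_2,T_2)$.

In the Gaussian case, let $\Omega$ be the standard Gaussian vector obtained by whitening $X_1$, $X_2$, and $(S_0,S_1,S_2)$ separately. Put

$$\Theta_k=\mathbb E[S_{T_k}|S_1S_2],\qquad D_k^0=\mathbb E\|S_{T_k}-\Theta_k\|^2 .$$

Thus $D_k^0$ is the distortion of the genie-aided estimator of [1], [3]. Given positive definite matrices $\Delta_1,\Delta_2$, define, with independent noises,

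$$T_k=\Theta_k+\mathcal N(0,\Delta_k),\qquad V=\Omega+\mathcal N(0,\Sigma_1+\Sigma_2),$$

where $\Sigma_k=\operatorname{Cov}(\Omega|E_kT_k)$.

In both cases, set

$$\begin{aligned}
a_k&=I(X_k;Y), & r_k&=I(\Theta_{\bar k};T_{\bar k}|S_{\bar k}),\\
b_k&=I(X_k;YE_{\bar k}T_{\bar k}), & \sigma_k&=I(\Theta_{\bar k};T_{\bar k}|E_{\bar k}),\\
C_k&=I(X_k;E_{\bar k}), & \mu_k&=I(\Theta_{\bar k};T_{\bar k}|E_{\bar k}Y).
\end{aligned}$$

Let $\mathcal P$ be the set of nonnegative rate pairs satisfying, for $k\in\{1,2\}$,

$$R_k\le[b_k-\sigma_k]^+,\tag{2a}$$

$$R_1+R_2\le I(X;Y),\tag{2b}$$

$$R_1+R_2\le[a_{\bar k}+b_k-\mu_k]^+,\tag{2c}$$

$$R_1+R_2\le[I(X;YV)-\sigma_1-\sigma_2]^+.\tag{2d}$$

**Remark 2.** The quantity $C_k$ is the rate of the link from transmitter $k$ to transmitter $\bar k$. The quantity $\sigma_k$ is the information that transmitter $\bar k$ lacks. Of this, $r_k$ is absent from its own state, and $\sigma_k-r_k$ is masked by $X_k$. The part $\mu_k$ would still be missing if transmitter $\bar k$ also observed $Y$.

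### B. Gaussian Channels

Call $(\Delta_1,\Delta_2)$ *admissible* if $r_k\le C_k+1$ for both $k$. Let $\eta=\max\{C_1,C_2\}$. Put $\Lambda=1+[\log(1/\eta)]^+$ if $\eta>0$, and $\Lambda=1$ if $\eta=0$.

**Theorem 1.** *There is a constant $\kappa$, depending only on $m$, such that the following statements hold for every Gaussian channel of Section II.*

*(i) Let $D_1,D_2>0$ and $(R_1,R_2)\in\mathcal C(D_1^0+D_1,D_2^0+D_2)$. Then there is an admissible pair with $\operatorname{tr}\Delta_k\le2^\kappa D_k$ for which*

$$([R_1-\kappa]^+,[R_2-\kappa]^+)\in\mathcal P.$$

*(ii) Let $(\Delta_1,\Delta_2)$ be admissible and $(R_1,R_2)\in\mathcal P$. Then*

$$([R_1-\kappa\Lambda]^+,[R_2-\kappa\Lambda]^+)\in\mathcal C\big(D_1^0+2^{\kappa\Lambda}\operatorname{tr}\Delta_1,\ D_2^0+2^{\kappa\Lambda}\operatorname{tr}\Delta_2\big).$$

*Proof:* See Appendix B for (i), and Appendices C and D for (ii). ∎

**Remark 3.** The constant does not depend on the gains, the correlations, or the distortion levels. We do not compute its value. For scalar parameters, the proof of (i) allows $\Delta_k$ to be a fixed multiple of $D_k$. The approximation is then a single pentagon given by log-determinants, with no optimization.

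### C. Finite-Field Channels

**Theorem 2.** *For a finite-field channel of Section II, $\mathcal C(0,0)$ is nonempty if and only if, for both $k$, the parameter $S_{T_k}$ is a function of $(S_1,S_2)$ and $r_k\le C_k$. In that case $\mathcal C(0,0)=\mathcal P$.*

*Proof:* See Appendices B–D. ∎

## IV. Examples

### A. Comparison With the Existing Bounds

In the first two examples, all components are in $\mathbb F_q$, the states $A,B$ are independent and uniform, $S_{T_1}=0$, and $S_{T_2}=A$. Both distortions are zero, and information is measured in units of $\log q$.

**Example 1.** Let $Z_1=(X_2,A)$, $Z_2=(X_1,B)$, and $Y=(X_1,A+B)$. Then

$$a_1=b_1=b_2=\sigma_1=r_1=C_1=1,\qquad a_2=\sigma_2=\mu_1=\mu_2=0,$$

and $I(X;YV)=2$. Theorem 2 gives $R_1=0$ and $R_2\le1$. The point $(0,1)$ is attained by $X_{2,i+1}=W_{2,i}+B_i$ and $X_{1,i+2}=X_{2,i+1}+A_i$.

The inner bound [1, Theorem 1] contains no positive rate. Indeed, in its notation, let $\tilde U=(U,U_1,U_2,X_1,X_2)$. Zero distortion requires $H(A|\tilde UBV_{1,c})=0$. Since $B$ is independent of $(\tilde U,A,V_{1,c})$, this gives $H(A|\tilde UV_{1,c})=0$. The last sum-rate constraint of that theorem then implies

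$$R_1+R_2\le I(X;Y)-I(V_{1,c};Z_1|\tilde UY)\le1-H(A|A+B)=0 .$$

**Example 2.** Let $Z_1=A$, $Z_2=X_1$, and $Y=X_1+X_2$. Here $a_2=0$ and $b_1=\mu_1=1$, so (2c) forces $R_1=R_2=0$. With independent uniform inputs, the outer bound [1, Theorem 3] contains every pair with $R_1+R_2\le1$.

In both examples the discrepancy is $\log q$ bits.

### B. Mutual Interference Between Two Sensors

**Example 3.** Let $S_0,S_1,S_2$ be independent standard Gaussian scalars, and let

$$Y=\sqrt\rho\,(X_1+X_2)+S_0,\qquad Z_k=\rho^{\alpha/2}X_{\bar k}+S_k .$$

Transmitter $k$ estimates $S_k$ with distortion $\rho^{-\delta}$, where $\alpha,\delta>0$. As $\rho\to\infty$, in units of $\frac12\log\rho$,

$$a_k=r_k=0,\quad b_k=\max\{1,\alpha+\delta\},\quad\sigma_k=\delta,\quad\mu_k=[\delta-[1-\alpha]^+]^+,$$

and $I(X;YV)=\alpha+\delta+b_1$. The degrees-of-freedom region is therefore

$$R_k\le\max\{\alpha,1-\delta\},\qquad R_1+R_2\le\min\big\{1,\ \alpha+\max\{\alpha,1-\delta\}\big\}.$$

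Sensing costs no sum degrees of freedom exactly when $\delta\le\alpha$ or $\alpha\ge1/2$.

### C. The Dependence on Weak Links Is Necessary

**Example 4.** Let $A,S,N_a,N_b,N_c$ be independent standard Gaussian scalars, and let $\rho\ge1$. The input $X_2$ has no effect, $X_1=(X_a,X_b)$, $Z_1=S$, and

$$\begin{aligned}
Z_2&=(Z_a,Z_b)=(\rho^{-1/2}X_a+A,\ \ S+\rho^{-1/2}N_c),\\
Y&=(Y_a,Y_b)=(\rho^{1/2}X_a+N_a,\ \ X_b+S+\rho^{-1/2}N_b).
\end{aligned}$$

Take $S_{T_1}=0$, $S_{T_2}=A$, and $\Delta_2=\rho^{-4}$. Then $r_1=r_2=0$, and $\eta$ is of order $1/\rho$. Up to bounded terms and in units of $\frac12\log\rho$,

$$a_1=I(X;Y)=1,\qquad b_1=I(X;YV)=4,\qquad\sigma_1=3,\qquad\mu_1=2.$$

Hence $\mathcal P$ contains a pair with $R_1=\frac12\log\rho-O(1)$.

Now consider any code with distortion at most $\rho^{-3}$; we omit $o(n)$ terms. Transmitter 2 can estimate $\rho^{1/2}X_a=\rho(Z_a-A)$ with error at most $1/\rho$. For $U=(Y_a^n,Z_a^n)$, the chain rule therefore gives

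$$I(W_1S^n;U|Z_b^n)\le n\log(1+1/\rho).$$

Define $v$ by $h(S^n|U)=\frac n2\log(2\pi ev)$. The conditional entropy power inequality [17] gives

$$I(S^n;U|Z_b^n)\ge\frac n2\log\frac{1+1/(\rho v)}{1+1/\rho}.$$

Thus $v\ge1/7$. Also $I(W_1;U|S^n)=I(W_1;U|S^nZ_b^n)\le n$, so $I(W_1S^n;U)=O(n)$. Since $h(Y_b^n|W_1)\ge\frac n2\log 2\pi e$,

$$nR_1\le I(W_1;UY_b^n)\le I(W_1S^n;U)+I(W_1;Y_b^n)=O(n),$$

uniformly in $\rho$. The gap in Theorem 1(ii) must therefore be at least $\frac12\log(1/\eta)-O(1)$.

## V. Conclusion

For two-user ISAC with arbitrarily correlated additive states, the inequalities (2) are exact for lossless sensing over finite fields and approximately tight for Gaussian channels. The Gaussian gap depends only on the dimensions and, when both links between the transmitters are weak, on the stronger of them. Example 4 shows that a gap uniform over that regime would require further constraints. Multiplicative states and more than two transmitters are natural next problems.

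## Appendix A: A Dimension Calculus

Throughout the appendices, $c$ denotes positive constants that depend only on $m$, and $O(\cdot)$ hides only such constants.

Consider the Gaussian case, and identify a vector $f$ with the random variable $f^{\mathsf T}\Omega$. A *body* is a symmetric convex compact set containing the unit ball $\mathbf B$. Its *size* is $|\mathbf A|=\log(\operatorname{vol}\mathbf A/\operatorname{vol}\mathbf B)$. Sums of bodies are Minkowski sums. Write $\mathbf A\lesssim\mathbf A'$ if $\mathbf A\subseteq c\mathbf A'$, and $\mathbf A\approx\mathbf A'$ if this holds in both directions.

An observation $O=F\Omega+\mathcal N(0,I)$ has the body

$$\mathbf O=\{f:\operatorname{Var}(f^{\mathsf T}\Omega|O)\le1\}=\{F^{\mathsf T}x+y:\|x\|^2+\|y\|^2\le1\},$$

and $|\mathbf O|=I(\Omega;O)$. Up to $\approx$, the body of two observations with independent noises is the sum of their bodies.

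A matrix $F$ with $O(1)$ rows *generates* $\mathbf A$ if $\mathbf O\approx\mathbf A$. Stacked generators generate the sum, and changing rows by bounded vectors has no effect. For a step size $\gamma\ge1$, let $[F]$ denote $F\Omega/\gamma$ rounded to the nearest integer vector.

**Lemma 1.** *Every body has a generator, and:*

*(a) $|\mathbf A+\mathbf A'|+|\mathbf A\cap\mathbf A'|=|\mathbf A|+|\mathbf A'|+O(1)$.*

*(b) If $\mathbf A\lesssim\mathbf C$, then $(\mathbf A+\mathbf A')\cap\mathbf C\approx\mathbf A+(\mathbf A'\cap\mathbf C)$.*

*(c) If $F$ generates $\mathbf A$, then $H([F]\,|O)=|\mathbf O+\mathbf A|-|\mathbf O|+O(1+\log\gamma)$ for every observation $O$.*

*Proof:* By John's theorem [18], a symmetric convex body in at most $m$ dimensions lies between an ellipsoid and $\sqrt m$ times that ellipsoid. This gives generators and reduces (a) to ellipsoids $\{f:f^{\mathsf T}Q^{-1}f\le1\}$. Up to $\approx$, their sum and intersection have matrices $Q+Q'$ and $(Q^{-1}+Q'^{-1})^{-1}$. These two determinants have product $\det Q\det Q'$.

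For (b), if $x\in\mathbf A$ and $x+y\in\mathbf C$, then $y\in c\mathbf C$. The other inclusion is immediate.

For (c), let $O'=F\Omega/\gamma+\mathcal N(0,I)$. The difference $[F]-O'$ has bounded second moment, so $H([F]\,|O')$ and $I(\Omega;O'|[F],O)$ are $O(1)$. Hence $H([F]\,|O)=I(\Omega;O'|O)+O(1)$. Removing the factor $1/\gamma$ changes this by $O(\log\gamma)$. ∎

To assign bodies $\mathbf X_k,\mathbf E_k,\mathbf Y$, add independent Gaussian noises of very small variance to the observations $X_1,X_2,Z_1,Z_2,Y$. These five vectors and $T_1,T_2,V$ are jointly nonsingular, so all information quantities that we use converge as that variance tends to zero. We fix it small enough for the given channel and matrices $\Delta_k$. No constant depends on it. Lemma 1(a) then turns mutual informations into sizes of intersections, up to $O(1)$. Since $\Theta_k$ is a function of $(E_1,E_2)$, we also have $\mathbf T_k\lesssim\mathbf E_1+\mathbf E_2$.

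No nonzero linear function of $\Omega$ is determined by both $(E_1,T_1)$ and $(E_2,T_2)$, so $\Sigma_1+\Sigma_2$ is nonsingular. Moreover, $\operatorname{Cov}(\Omega|V)$ lies between $\frac13(\Sigma_1+\Sigma_2)$ and $\Sigma_1+\Sigma_2$. Therefore

$$\mathbf V\approx(\mathbf E_1+\mathbf T_1)\cap(\mathbf E_2+\mathbf T_2),\tag{3}$$

$$I(\Omega;V)=I(E_1T_1;E_2T_2)+O(1)=I(E_1;E_2)+\sigma_1+\sigma_2+O(1).\tag{4}$$

*Scaling.* Replace each $\Delta_k$ by $\lambda\Delta_k$, with $\lambda\ge1$. Each body changes by a factor of at most $c\sqrt\lambda$, so each bound in (2) changes by $O(1+\log\lambda)$. Also, $r_k=\sum_j\frac12\log(1+x_j)$, where the $x_j$ are the eigenvalues of $\Delta_{\bar k}^{-1}\operatorname{Cov}(\Theta_{\bar k}|S_{\bar k})$. Thus either $r_k$ decreases by at least $\frac14\log\lambda$, or all the new eigenvalues are at most $\lambda^{-1/2}$.

*Finite fields.* Here bodies are subspaces of linear functions of $\Omega$, and size is dimension times $\log q$. If each $T_k$ is a function of $(S_1,S_2)$, then Lemma 1(a), (b) and equations (3), (4) hold exactly.

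## Appendix B: Converse Proofs of Theorems 1 and 2

We give the Gaussian proof. Take a sequence of codes, and put $W=(W_1,W_2)$ and $O_k=(W_k,Z_k^n)$. The symbol $\dot\le$ denotes an inequality up to $O(n)$.

The view $O_k$ is a function of $(W,S_1^n,S_2^n)$. Hence the distortion equals $D_k^0$ plus the error in estimating $\Theta_k$. Along a subsequence, the time-averaged error matrices for $\Theta_k$ converge to some $\Delta_k^*$ with trace at most $D_k$. Set $\Delta_k=\frac12(\Delta_k^*+D_kI/m)$, or simply $\Delta_k=D_k$ for a scalar parameter. Generate $T_k^n,V^n$ from the actual $\Omega^n$ through the test channels of Section III. We use three facts.

- **(F1)** $\sum_ih(A_i|A_i')\ \dot\le\ nh(A|A')$ for disjoint collections $A,A'$ of inputs, outputs, and auxiliary variables. Indeed, the averaged second-moment matrix of $\Omega_i$ and the test-channel noises is at most $2m$ times its reference value. Subtract the reference linear estimate of $A_i$ and apply the maximum entropy bound.
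- **(F2)** $h(A^n|W)\ge nh(A|X)$ for any collection $A$ of outputs and auxiliary variables. This holds because the current states and noises are independent of the messages, the past, and $X_i$.
- **(F3)** $h(T_k^n|O_k)\ \dot\le\ nh(T_k|\Theta_k)$. This holds because, for large $n$, the averaged error matrix for $T_k$ is at most $3\Delta_k$.

Since $X_{2,i}$ is a function of $(W_2,Z_2^{i-1})$,

$$nh(Z_2T_2|X)\le h(Z_2^nT_2^n|W_2)\ \dot\le\ n\big[h(Z_2|X_2)+h(T_2|\Theta_2)\big].\tag{5}$$

The outer terms give $r_1\le C_1+O(1)$. By Fano's inequality and (5),

$$\begin{aligned}
nR_1&\ \dot\le\ I(W_1;Y^nZ_2^nT_2^n|W_2)\\
&\ \dot\le\ n\big[h(Z_2|X_2)+h(T_2|\Theta_2)+h(Y|E_2T_2)-h(YZ_2T_2|X)\big]\\
&=n(b_1-\sigma_1).
\end{aligned}$$

Next, $n(R_1+R_2)\ \dot\le\ nh(Y)-h(Y^n|W)$, and (F2) gives (2b). We also have

$$h(Y^n|W)=h(Y^nZ_2^nT_2^n|W)-h(Z_2^n|WY^n)-h(T_2^n|WY^nZ_2^n).$$

Applying (F2), (F1), and (F3) to these three terms yields

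$$\begin{aligned}
R_1+R_2&\le h(Y)+h(Z_2|X_2Y)+h(T_2|\Theta_2)-h(YZ_2T_2|X)+O(1)\\
&=a_2+b_1-\mu_1+O(1).
\end{aligned}$$

The same arguments apply with the users exchanged.

For (2d), let $\Xi=(W,\Omega^n)$. By (F3) and (F1),

$$I(\Xi;V^n|O_k)\le I(\Xi;T_k^n|O_k)+I(\Xi;V^n|O_kT_k^n)\ \dot\le\ nI(\Omega;V|E_kT_k).$$

The last term is at most $nm/2$, because $\Sigma_k\preceq\Sigma_1+\Sigma_2$. Consequently,

$$\begin{aligned}
I(\Xi;V^n)&\le I(O_1;O_2)+I(\Xi;V^n|O_1)+I(\Xi;V^n|O_2)\\
&\ \dot\le\ h(Z_1^n|W_1)+h(Z_2^n|W_2)-h(Z_1^nZ_2^n|W)\\
&\ \dot\le\ nI(E_1;E_2).
\end{aligned}$$

Since $h(V^n)=I(\Xi;V^n)+nh(V|\Omega)$, we obtain

$$\begin{aligned}
n(R_1+R_2)&\ \dot\le\ h(V^n)+h(Y^n|V^n)-h(Y^nV^n|W)\\
&\ \dot\le\ n\big[I(X;YV)-I(\Omega;V)+I(E_1;E_2)\big].
\end{aligned}$$

By (4), this is (2d) up to $O(1)$. Scaling the $\Delta_k$ by a constant makes them admissible, which proves Theorem 1(i).

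In the finite-field case, Fano's inequality gives $H(T_k^n|O_k)=o(n)$. In particular, $T_k$ must be a function of $(S_1,S_2)$. Facts (F1) and (F2) hold exactly for discrete entropy, and $I(\Omega;V|E_kT_k)=0$. The same steps, now with $o(n)$ errors, prove the converse of Theorem 2. ∎

## Appendix C: A Code for a Canonical Channel

We first build a code for an algebraic channel. Appendix D shows that the channel (1) can emulate it.

**Definition 3.** A *canonical channel* over a finite field $\mathbb F$ has an input space $\mathcal X=\mathcal X_1\oplus\mathcal X_2$ and surjective linear maps

$$M_k=(M_k^{\rm f},M_k^{\rm v},M_k^{\rm h}):\mathcal X_k\to\mathbb F^{\hat\sigma_k},\qquad L:\mathcal X\to\mathbb F^N,\qquad L':\mathcal X\to\mathbb F^\ell .$$

We also regard $M_k$ as a map on $\mathcal X$. Let $\hat r_k$ be the rank of $M_k^{\rm f}$. For given integers $0\le u_k\le\hat r_k$, we require

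$$\ker L'\subseteq\ker L\cap\ker M_1\cap\ker M_2,\qquad\ell\ge N+\hat\sigma_1+\hat\sigma_2,\tag{6}$$

$$\dim(\mathcal X_k\cap\ker L\cap\ker M_k^{\rm h})\ge u_k.\tag{7}$$

One use of the channel, called a *block*, proceeds as follows.

1. Transmitter $k$ chooses $\xi_k\in\mathcal X_k$. Put $\xi=\xi_1+\xi_2$.
2. Transmitter $k$ obtains a *record*, which determines vectors $t_k\in\mathbb F^{u_k}$, $d_k\in\mathbb F^{\hat r_k-u_k}$, $g_k\in\mathbb F^\ell$, and $v_k\in\mathcal X_k\cap\ker M_k^{\rm v}$.
3. Transmitter $\bar k$ obtains $M_k^{\rm f}\xi_k$ and vectors $p_k\in\mathbb F^{\hat r_k-u_k}$, $e_k\in\mathcal X_k$.
4. The receiver obtains
$$L\xi,\qquad L'\xi-g_1-g_2,\qquad\xi_k+v_k-e_k,\qquad d_k-p_k\qquad(k=1,2).\tag{8}$$
5. From the end of the next block onward, transmitter $\bar k$ can recover the record of transmitter $k$ if it knows $M_k\xi_k$, $d_k$, and $t_k$.

No distribution is assumed for these vectors.

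**Lemma 2.** *Fix the dimensions, a number $\delta>0$, and nonnegative rates with $R_k\le\dim\mathcal X_k-\hat\sigma_k$ and $R_1+R_2\le N$. For every sufficiently large field there is an error-free code with the following properties:*

- *Its number of blocks does not depend on the field.*
- *User $k$ conveys at least $R_k-\delta$ symbols per block.*
- *The records of all but a fraction $\delta$ of the blocks are recovered.*
- *If $\hat r_k=0$, then transmitter $\bar k$ knows $M_k\xi_k$ before each block.*

The rest of this appendix proves the lemma.

### A. Choice of Linear Maps

Let $\mathcal K_k=\mathcal X_k\cap\ker M_k$, $\mathcal K=\mathcal K_1\oplus\mathcal K_2$, and $\mathcal K_0=\mathcal K\cap\ker L$. If $\nu$ is the rank of $(L,M_1,M_2)$, then $\dim L\mathcal K=\nu-\hat\sigma_1-\hat\sigma_2$ and $\dim L'\mathcal K_0=\ell-\nu$. By (6), these dimensions sum to at least $N$. Hence there is a linear map $\theta=\theta'L'$ with

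$$L\mathcal K+\theta\mathcal K_0=\mathbb F^N.\tag{9}$$

Choose a $u_k$-dimensional subspace $\mathcal S_k$ of the space in (7), and regard $t_k$ as an element of $\mathcal S_k$. Let $\mathcal S_k^0=\mathcal S_k\cap\ker M_k^{\rm f}$. Choose a projection $\Pi_k$ of $\mathcal X_k$ onto $\mathcal S_k^0$ that maps $\ker M_k^{\rm v}$ into itself. A basis adapted to these two subspaces provides one.

The *packet space* $\mathcal A_k=\mathbb F^{\hat r_k-u_k}\oplus\mathcal S_k^0$ has dimension $\hat r_k-\dim M_k^{\rm f}\mathcal S_k$. Identify it with a complement of $M_k^{\rm f}\mathcal S_k$ in $\mathbb F^{\hat r_k}$. There are linear maps $\Gamma_0:\mathcal A_1\oplus\mathcal A_2\to\mathcal X$ and $\Gamma_1:\mathcal A_1\oplus\mathcal A_2\to\mathcal K_0$ such that

$$M_k\Gamma_0(\pi_1,\pi_2)=(\pi_k,0,0),\qquad L\Gamma_0+\theta\Gamma_1=0.\tag{10}$$

To find them, first satisfy the left equation and then use (9) to correct $\Gamma_0$ by a map into $\mathcal K$. Finally, let $J$ be a right inverse of $L$, and let $\epsilon\in\mathbb F$ be a nonzero scalar to be chosen.

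### B. Encoding

A *round* consists of $B$ frames of $B$ blocks. For a block $i$, let $i-1$ be the preceding block in the same frame. Quantities indexed by nonexistent blocks are zero. If $i$ has position $j$ in a frame other than the last, let $i^*$ be the block at position $B+1-j$ in the next frame.

We insert two extra blocks after each frame except the last. In them, transmitter $k$ sends $(d_k,t_k)$ of the last block of the frame and $t_k$ of the block before it. It sends these values through $M_k^{\rm f}$ and sets the other components of $M_k\xi_k$ to zero. After the last frame, it uses $B$ extra blocks to send $(d_k,t_k)$ for that entire frame.

In a block $i$ of a frame, transmitter $k$ chooses a message vector $w_k(i)\in\mathcal K_k$ and sends

$$\xi_k(i)=w_k(i)+t_k(i-1)+c^k(i)_k.\tag{11}$$

Here $c^k(i)\in\mathcal X$ is defined below, and the subscript selects its component in $\mathcal X_k$. After the block, transmitter $k$ forms a packet, and transmitter $\bar k$ forms a guess of it:

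$$\begin{aligned}
\pi_k(i)&=\big(d_k(i),\ \epsilon\Pi_k(t_k(i-1)+v_k(i))\big),\\
\hat\pi_k(i)&=\big(p_k(i),\ \epsilon\Pi_k(e_k(i)-c^{\bar k}(i)_k)\big).
\end{aligned}$$

Let $\pi=(\pi_1,\pi_2)$, $\pi^1=(\pi_1,\hat\pi_2)$, and $\pi^2=(\hat\pi_1,\pi_2)$. Let $w,t,g$ denote the sums over both users. In the first frame, set $c^k(i)=\Gamma_1\pi^k(i-1)$ and $s(i)=0$. In later frames, set

$$\begin{aligned}
o(i^*)&=J\big[\theta'g(i)-\theta t(i-1)-\theta s(i)\big],\\
s(i^*)&=\Gamma_0\pi(i-1)+o(i^*),\\
c^k(i^*)&=\Gamma_1\pi^k(i^*-1)+\Gamma_0\pi^k(i-1)+o(i^*).
\end{aligned}\tag{12}$$

### C. Causality and Recovery of the Records

We claim that, before block $i^*$, both transmitters know the records of block $i$, the vector $t(i-1)$, and $s(j)$ for all $j$ in the frame of $i$. In particular, both know $o(i^*)$, so the encoding is causal.

We use induction over frames and, within a frame, downward induction on $i$. By (10)–(12), every block $j$ satisfies

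$$M_k\xi_k(j)=M_kt_k(j-1)+M_ks(j).\tag{13}$$

The extra blocks and (13) establish the claim when $i$ is last in its frame. Suppose that it holds for $i$. In block $i^*$, transmitter $\bar k$ learns

$$M_k^{\rm f}\xi_k(i^*)-M_k^{\rm f}o(i^*)=M_k^{\rm f}t_k(i^*-1)+\pi_k(i-1).$$

The two terms lie in complementary subspaces, so it learns both. Thus $s(i^*)$ becomes common knowledge. Also, after every block $j$, including those of the first frame, transmitter $\bar k$ knows $M_k^{\rm f}t_k(j-1)$.

Write $\tau=t_k(i-2)$ and $v=v_k(i-1)$. Since $M_k^{\rm f}$ is injective on $\mathcal S_k\cap\ker\Pi_k$, the value $M_k^{\rm f}\tau$ determines $\tau-\Pi_k\tau$. The packet gives $\Pi_k(\tau+v)$, so transmitter $\bar k$ knows $\tau+\Pi_kv$. As $M_k^{\rm v}\Pi_kv=0$ and $M_k^{\rm h}\tau=0$, it knows $M_k\tau$. By (13), it knows $M_k\xi_k(i-1)$.

It also has $d_k(i-1)$ from the packet and $t_k(i-1)$ by hypothesis. It therefore recovers the record of block $i-1$, then $v$, and then $\tau$. This proves the claim for $i-1$.

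At the end of the round, the records of all $B^2$ frame blocks are common knowledge. If $\hat r_k=0$, then $M_k\xi_k$ is either zero or $M_ko(i^*)$, and so is known in advance.

### D. Decoding at the Receiver

All signals are linear in the vectors $w_k,t_k,d_k,g_k,v_k,p_k,e_k$, which we treat as free variables. A linear function of these variables is computable by the receiver if it vanishes whenever all outputs (8) vanish. Assume, therefore, that they all vanish. Then

$$\hat\pi_k(i)-\pi_k(i)=\big(0,\ \epsilon\Pi_k(w_k(i)+c^k(i)_k-c^{\bar k}(i)_k)\big).$$

The difference $c^k(i)-c^{\bar k}(i)$ is a fixed linear function of earlier guessing errors. By induction, each error is a linear function of the message vectors alone. Its coefficients are polynomials in $\epsilon$ of degree at most $B^2$ with no constant term. Write $\mathcal E$ for any expression of this kind. Then

$$\xi(i)=w(i)+t(i-1)+\Gamma_1\pi(i-1)+s(i)+\mathcal E.\tag{14}$$

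Since $\theta'g(i)=\theta\xi(i)$, equations (12) and (14) give $Lo(i^*)=\theta w(i)+\theta\Gamma_1\pi(i-1)+\mathcal E$. Using $Lt=0$, $L\Gamma_1=0$, and (10), we obtain

$$0=L\xi(i^*)=Lw(i^*)+\theta w(i)+\mathcal E.\tag{15}$$

At $\epsilon=0$, these $NB(B-1)$ linear forms in the message vectors are independent. Indeed, by (9), any prescribed values can be attained frame by frame, by choosing $w(i^*)\in\mathcal K$ and adding an element of $\mathcal K_0$ to $w(i)$. The addition does not disturb earlier equations.

Equation (14) also gives

$$w_k(i)+\mathcal E=e_k(i)-v_k(i)-t_k(i-1)-\big(\Gamma_1\pi(i-1)+s(i)\big)_k.\tag{16}$$

Transmitter $\bar k$ knows the right side and its own message at the end of the round. At $\epsilon=0$, the coefficient matrix of $w_k$ in (16) is the identity.

Only a bounded number of values of $\epsilon$ violate one of these rank conditions. In a large field we can choose a nonzero $\epsilon$ that avoids them. The receiver can then compute:

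- $NB(B-1)$ independent linear forms in the messages of the round;
- $w_k-y_k$ for each $k$, where $y_k$ is obtained by solving (16) for $w_k$ and is known to transmitter $\bar k$.

Choose sets $I_k$ of coordinates of $w_k$ on which the forms have an invertible square matrix. Suppose that user $k$ wishes to send $n_k\le B^2\dim\mathcal K_k$ symbols per round, with $n_1+n_2\le|I_1|+|I_2|$. Unused coordinates are set to zero. If $n_k\le|I_k|$ for both users, we are done.

Otherwise, say $n_1>|I_1|$. User 1 uses $n_1-|I_1|$ further coordinates. In the next round, user 2 sends those coordinates of $y_1$ in spare coordinates of $I_2$. The further coordinates are zero in the last round, and the receiver decodes the rounds backward.

A round occupies $B^2+O(B)$ blocks. Taking $B$ and the number of rounds large proves Lemma 2. ∎

## Appendix D: Achievability Proofs of Theorems 1 and 2

We emulate one canonical block with $n$ channel uses. Subsections A–F treat the Gaussian case. Decoders use the slightly noisy observations of Appendix A, which they can generate themselves.

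### A. Parameters and Hashing

Assume $C_1\le C_2=\eta$. We choose, in this order, a step size $\gamma$, a margin $\alpha$, a threshold $\kappa_0$, and a scaling factor $\lambda$. Each is sufficiently large in terms of its predecessors, and $\log\gamma,\alpha,\kappa_0,\log\lambda$ are all $O(\Lambda)$. This order is consistent because the errors in Lemma 1 do not depend on the $\Delta_k$.

Call link $k$ *strong* if $C_k\ge\kappa_0$, and *weak* otherwise. Replace each $\Delta_k$ by $\lambda\Delta_k$. By admissibility and the scaling property, we may assume

$$r_k\le C_k-\kappa_0+1\ \text{ for a strong link},\qquad\mathbf T_{\bar k}\lesssim\mathbf E_{\bar k}+\mathbf X_k\ \text{ for a weak link}.\tag{17}$$

The second statement holds because the eigenvalues $x_j$ become at most one.

Let $\mathbb F$ be a prime field with $2^n\le|\mathbb F|\le2^{n+1}$. A *hash of length $l$* applies $l$ independent uniformly random linear forms to a sequence of $n$ integer vectors reduced modulo $|\mathbb F|$. Its asymptotic rate is $l$. All our quantized entries have magnitude below $|\mathbb F|/2$ with probability tending to one, and on such sequences the hash family is universal. Where linearity is not needed, we also use random binning at arbitrary real rates. Hashes are public, and are independent unless stated otherwise.

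**Lemma 3.** *Let $(A^n,O^n)$ be i.i.d., where $A$ is a discrete vector as above with finite entropy. Let $\Psi$ be a function of $A^n$ with $2^{nl+o(n)}$ possible values, and let $\Phi$ be an independent hash of $A^n$ of rate $l'$.*

*(a) If $l+l'<H(A|O)$, then $\Phi$ is asymptotically uniform and independent of $(\Psi,O^n)$, in total variation.*

*(b) If $\Psi$ is asymptotically uniform and independent of $O^n$, and $l+l'>H(A|O)$, then $A^n$ can be recovered from $(\Psi,\Phi,O^n)$ with vanishing error probability.*

*Proof:* Part (a) is the leftover hash lemma [19] applied to conditionally typical sequences. For (b), there are at most $2^{n(H(A|O)+\delta)}$ such sequences. Only a vanishing fraction of the values of $\Psi$ can each be taken by more than $2^{n(H(A|O)-l+2\delta)}$ of them. The observed value is unlikely to be one of these, and $\Phi$ eliminates the remaining false candidates. ∎

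### B. The Input Spaces

Define the bodies $\mathbf U_k^0=\mathbf B$ and

$$\begin{aligned}
\mathbf U_k^1&=\mathbf X_k\cap\mathbf E_{\bar k},&\mathbf U_k^2&=\mathbf X_k\cap(\mathbf E_{\bar k}+\mathbf T_{\bar k}),\\
\mathbf U_k^3&=\mathbf X_k\cap(\mathbf Y+\mathbf V),&\mathbf U_k^4&=\mathbf X_k\cap(\mathbf Y+\mathbf E_{\bar k}+\mathbf T_{\bar k}).
\end{aligned}$$

By (3), they increase with respect to $\lesssim$. We refine each *layer* $i\in\{1,2,3,4\}$ with a second increasing chain:

- $\mathbf J_k^j=\mathbf Y+\mathbf U_{\bar k}^j$ for $0\le j\le4$;
- $\mathbf J_k^5=\mathbf Y+\mathbf E_{\bar k}$ in layers 1–3, and $\mathbf J_k^5=\mathbf Y+\mathbf V+\mathbf X_{\bar k}$ in layer 4;
- $\mathbf J_k^6$ is the whole space.

*Cell* $(i,j)$ of transmitter $k$ is the body $\mathbf U_k^i\cap\mathbf J_k^j$. Order the cells lexicographically, and let $\beta_k(i,j)$ be the increase in size when a cell is added to the sum of its predecessors. By Lemma 1(a),

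$$\sum_{j'\le j}\beta_k(i,j')=|\mathbf U_k^i\cap\mathbf J_k^j|-|\mathbf U_k^{i-1}\cap\mathbf J_k^j|+O(1).\tag{18}$$

Up to $O(1)$, this has three consequences. First, put $\phi_{ij}=|\mathbf Y+\mathbf U_1^i+\mathbf U_2^j|$. For $1\le i,j\le4$,

$$\beta_1(i,j)=\phi_{i,j-1}+\phi_{i-1,j}-\phi_{ij}-\phi_{i-1,j-1}=\beta_2(j,i).$$

Second, $\beta_k(4,j)=0$ for $j\le3$, since $\mathbf J_k^3\lesssim\mathbf Y+\mathbf V$. Third,

$$\beta_k(4,4)+\beta_k(4,5)=I(X_1;X_2|YV),$$

so $\beta_1(4,5)=\beta_2(4,5)$.

For $1\le i,j\le4$, *pair* cell $(i,j)$ of transmitter 1 with cell $(j,i)$ of transmitter 2. Also pair the two cells $(4,5)$. For such a pair, take a generator $F$ of, respectively,

$$\mathbf Y\cap(\mathbf U_1^i+\mathbf U_2^j)\qquad\text{or}\qquad(\mathbf Y+\mathbf V)\cap(\mathbf X_1+\mathbf X_2).$$

Let $F_k$ be its projection onto the $X_k$ coordinates. Every vector of $\mathbf X_k$ is within distance one of that coordinate subspace. Up to $\approx$ and the addition of $\mathbf B$, the two cells are therefore the two projections of the displayed body. Thus $F_k$ generates the cell of transmitter $k$, and $F-F_1-F_2$ is bounded. Unpaired cells receive arbitrary generators.

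A vector of $c\mathbf X_k$ or $c\mathbf E_k$ is within bounded distance of an exact linear function of $X_k$ or $E_k$, respectively. We always make this adjustment, so that transmitter $k$ can compute the quantized variable.

Hash the quantized generator of each cell to length $[\lfloor\beta_k(i,j)-\alpha\rfloor]^+$. Paired cells use *the same hash*, with the length computed at transmitter 1. For large $\alpha$, the cells $(4,j)$ with $j\le3$ and their partners have length zero. Let $\mathcal X_k$ be the space of all hash values of transmitter $k$. Then $\dim\mathcal X_k=b_k+O(\Lambda)$.

Let $L^0$ consist of the coordinates of the cells $(i,0)$ and the coordinatewise sums of all pairs other than $(4,5)$. By (18), it has $\hat a_k=a_k+O(\Lambda)$ rows that involve only user $k$, and its rank is

$$a_1+a_2+I(X_1;X_2|Y)+O(\Lambda)=I(X;Y)+O(\Lambda).$$

Let $L'$ consist of all coordinates in layers 1–3 and the sums of the pairs $(4,4)$ and $(4,5)$. Then $\ker L'\subseteq\ker L^0$, and

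$$\ell=|\mathbf U_1^3|+|\mathbf U_2^3|+I(X_1;X_2|YV)+O(\Lambda)=I(X;YV)+O(\Lambda).$$

Let $M_k^{\rm v}$ consist of the coordinates of the cells $(2,j)$ with $j\le5$, and $M_k^{\rm h}$ of those of cell $(2,6)$.

### C. Records and Receiver Outputs

Put $\mathbf V_k=\mathbf E_k\cap(\mathbf E_{\bar k}+\mathbf T_{\bar k})$. Lemma 1(b), equation (3), and $\mathbf T_k\lesssim\mathbf E_1+\mathbf E_2$ give

$$\mathbf U_k^2\lesssim\mathbf V_k,\qquad\mathbf E_{\bar k}+\mathbf V_k\approx\mathbf E_{\bar k}+\mathbf T_{\bar k},\qquad\mathbf V\approx\mathbf V_1+\mathbf V_2.\tag{19}$$

For a weak link, (17) also gives $\mathbf V_k\approx\mathbf U_k^2+(\mathbf E_1\cap\mathbf E_2)$. If link 1 is weak, we replace $\mathbf V_1$ by $\mathbf U_1^2$. This preserves (19).

Suppose that the rows of $F$ lie in $c(\mathbf Y+\mathbf A+\mathbf A')$. Splitting each row gives matrices $F',F''$, with rows in $c\mathbf A$ and $c\mathbf A'$, such that

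$$H\big([F]-[F']-[F'']\,\big|\,Y\big)=O(1).\tag{20}$$

Indeed, this integer vector can be estimated from $Y$ with bounded mean-square error. For a pair of cells, the same holds with $[F_1]+[F_2]$ in place of $[F]$. We apply one hash to all terms of such a relation, in three ways.

- Each cell or pair appearing in $L'$ has rows in $c(\mathbf Y+\mathbf V_1+\mathbf V_2)$. The hashed $\mathbf V_k$ parts define $g_k$.
- Each cell of transmitter $k$ has rows in $c(\mathbf Y+\mathbf E_{\bar k}+\mathbf V_k)$. The hashed $\mathbf E_{\bar k}$ and $\mathbf V_k$ parts define $e_k$ and $-v_k$. The cells of $M_k^{\rm v}$ need no $\mathbf V_k$ part, so $M_k^{\rm v}v_k=0$.
- For a strong link, let $\mathbf P_k=\mathbf V_k\cap(\mathbf Y+\mathbf E_{\bar k})$. Let $d_k$ be a hash of its quantized generator, and let $p_k$ be the hashed $\mathbf E_{\bar k}$ part. The length is $[\lfloor\beta-\alpha\rfloor]^+$, where $\beta$ is the increase in size when $\mathbf P_k$ is added to $\mathbf E_{\bar k}+\mathbf U_k^2$.

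The cells and pairs in $L^0$ satisfy (20) with $F'=F''=0$. For a weak link, put $\hat r_k=u_k=0$.

The record is the sequence $V_k^n$. Here $V_k$ collects a quantized generator of $\mathbf V_k$, the variables of layers 1 and 2, and all variables hashed into $g_k,v_k,d_k$. By (19),

$$H(V_k|E_{\bar k})=\sigma_k+O(\Lambda).$$

### D. Decoding at the Transmitters

Fix $k$, and let $l_1,l_2$ be the total hash lengths of layers 1 and 2. For any $\mathbf A$ with $\mathbf U_k^1\lesssim\mathbf A\lesssim\mathbf X_k$,

$$|\mathbf E_{\bar k}+\mathbf A|-|\mathbf E_{\bar k}|=|\mathbf A|-|\mathbf U_k^1|+O(1).$$

Thus conditioning on $E_{\bar k}$ changes the increments in layer 2 only by $O(1)$. Applying Lemma 3(a) successively, the layer-2 hashes and $d_k$ are jointly asymptotically uniform and independent of $E_{\bar k}^n$.

*Strong link.* Let $U_k$ collect the layer-1 variables. Append to layer 1 a *check*, namely a hash of $U_k^n$ of rate $H(U_k|E_{\bar k})+\frac12$, whose value is agreed in advance. By Lemma 3(b), transmitter $\bar k$ decodes $U_k^n$ at the end of the block.

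Let $t_k$ be a hash of $V_k^n$ of length

$$u_k=\lceil H(V_k|E_{\bar k})\rceil+1-l_2-\operatorname{length}(d_k).$$

By Lemma 3(b), the record is recoverable from $E_{\bar k}^n$, the layer-2 hashes, $d_k$, and $t_k$.

We have $l_2=I(X_k;T_{\bar k}|E_{\bar k})+O(\Lambda)=\sigma_k-r_k+O(\Lambda)$. Hence the total length $\hat r_k$ of $(d_k,t_k)$ is $r_k+O(\Lambda)$. Since $l_1=C_k+O(\Lambda)$, condition (17) gives $\hat r_k\le l_1$ for large $\kappa_0$. Let $M_k^{\rm f}$ consist of any $\hat r_k$ coordinates of layer 1.

By Lemma 1(b),

$$\mathbf E_{\bar k}+\mathbf U_k^2+\mathbf P_k\approx(\mathbf E_{\bar k}+\mathbf V_k)\cap(\mathbf Y+\mathbf E_{\bar k}+\mathbf U_k^2).$$

Lemma 1(a) and (18) therefore give, up to $O(\Lambda)$,

$$\begin{aligned}
u_k&=|\mathbf Y+\mathbf E_{\bar k}+\mathbf V_k|-|\mathbf Y+\mathbf E_{\bar k}+\mathbf U_k^2|,\\
\operatorname{rank}M_k^{\rm h}&=|\mathbf Y+\mathbf E_{\bar k}+\mathbf U_k^2|-|\mathbf Y+\mathbf E_{\bar k}|.
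\end{aligned}$$

Consequently,

$$\hat\sigma_k=\sigma_k+O(\Lambda),\qquad\hat\mu_k:=u_k+\operatorname{rank}M_k^{\rm h}=\mu_k+O(\Lambda).\tag{21}$$

*Weak link with $C_k>0$.* Here (21) follows from $\mathbf E_{\bar k}+\mathbf T_{\bar k}\approx\mathbf E_{\bar k}+\mathbf U_k^2$. Let $U_k$ collect:

- the variables of layers 1 and 2;
- a generator of $\mathbf U_k^2$ quantized with step one;
- the sign of $X_k$ along the strongest singular direction of the whitened link;
- the variable $V_1$, if $k=1$.

These are all functions of $X_k$. Pinsker's inequality applied to the sign gives $I(U_k;E_{\bar k})\ge c\min\{C_k,1\}$. If $l_1>0$, the margin $\alpha$ ensures $l_1\le I(U_k;E_{\bar k})-1$. In either case,

$$\iota:=I(U_k;E_{\bar k})-l_1\ge c\min\{C_k,1\}.$$

Append to layer 2 two hashes of $U_k^n$. The first is a check of rate $H(U_k|E_{\bar k})-l_2+\iota/4$. The second, of rate $\iota/2$, serves as a side link. By Lemma 2, transmitter $\bar k$ knows the layer-2 hashes in advance. It therefore decodes $U_k^n$ and reads the side link. For $k=1$, this already recovers the record.

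For $k=2$, we have $\mathbf V_2\lesssim\mathbf E_1+\mathbf U_2^2$. Each entry of $V_2$ is thus the rounding of a centered Gaussian variable that can be estimated from $(E_1,U_2)$ with mean-square error $O(\gamma^{-2})$. A centered Gaussian variable of any variance is within $\gamma^{-1/2}$ of $\frac12+\mathbb Z$ with probability $O(\gamma^{-1/2})$. The rounded estimate therefore has expected absolute error $O(\gamma^{-1/2})$, which implies

$$H(V_2|E_1U_2)=O(\gamma^{-1/3}).$$

For $\gamma=c\min\{\eta,1\}^{-3}$ with large $c$, this is below $\iota/2$. A bin index of $V_2^n$, sent over the side link in the next block, then delivers the record.

*Absent links.* If $C_1=0$, then $\mathbf V_1=\mathbf U_1^2\approx\mathbf B$. The corresponding matrices can be taken to be zero, and there is nothing to decode. If $\eta=0$, take $\gamma=1$. Then $\hat\sigma_1=\hat\sigma_2=0$, so (9) holds with $\theta'=0$ and the code does not use $g_1,g_2$. We omit these vectors and take both records to be empty.

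### E. Choice of $L$

Let

$$N=\min\Big\{\operatorname{rank}L^0,\ \ \min_k(\hat a_{\bar k}+\dim\mathcal X_k-\hat\mu_k),\ \ \ell-\hat\sigma_1-\hat\sigma_2\Big\}.$$

This number is nonnegative and within $O(\Lambda)$ of the sum-rate bound in (2). For each $k$, select $[N-\dim\mathcal X_k+\hat\mu_k]^+\le\hat a_{\bar k}$ rows of $L^0$ that involve only user $\bar k$. The two selections total at most $N$ rows, because $\hat\mu_k\le\hat\sigma_k\le\dim\mathcal X_k$ and $N\le\dim\mathcal X-\hat\sigma_1-\hat\sigma_2$.

Complete them to $N$ rows of $L^0$, and call the result $L$. At most $\dim\mathcal X_k-\hat\mu_k$ of its rows involve user $k$, which proves (7). Condition (6) holds by construction.

### F. Encoding, Error Analysis, and Distortion

The input hashes of transmitter $k$, including the appended ones, are jointly asymptotically uniform. For the cells, this follows successively from Lemmas 1(c) and 3(a), since $\alpha$ exceeds the errors in the entropy estimates. For the appended hashes, it follows from Lemma 3(a), since their rates and the preceding lengths sum to less than $H(U_k)$. For a strong link, this uses $l_1\le I(U_k;E_{\bar k})-1$, which the margin ensures.

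In each block, the transmitter adds a fresh public uniform dither to its desired values: $\xi_k$, a zero check, and any side-link content. It draws $X_k^n$ from the i.i.d. reference law conditioned on the resulting hash values. It sends zero if this is impossible or if $\|X_k^n\|^2>n$.

The number of blocks is fixed. The whole experiment is therefore within $o(1)$ in total variation of one in which all inputs follow the i.i.d. reference law and each dither is defined as the actual hash minus the desired value. In that experiment, every decoding step of Subsection D succeeds with probability $1-o(1)$. We can thus run the code of Lemma 2.

By linearity, each output (8) is, up to known dithers, the hash of an i.i.d. sequence satisfying (20). Conditional typicality gives the receiver a list of $2^{O(n)}$ candidates per block that contains the true outputs with probability $1-o(1)$. Decoding all candidates gives a list of message pairs with exponent $O(1)$ per channel use.

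Now map the actual messages of each user independently and uniformly into its canonical message set. Choose the actual rate to be the canonical rate minus this exponent minus one, or zero if that is negative. The images of incorrect messages are independent of the list, so a union bound shows that none appears in it with probability $1-o(1)$. The resulting rates are within $O(\Lambda)$ of any point of $\mathcal P$.

By (19), transmitter $k$ can estimate $\Theta_k$ letter by letter from $(E_k,V_{\bar k})$ with mean-square error at most $c\gamma^2\lambda\operatorname{tr}\Delta_k$, in terms of the original $\Delta_k$. Project each block estimate onto a ball, of radius proportional to $\sqrt n$, that contains $\Theta_k^n$ with probability $1-o(1)$. Failure events then contribute $o(1)$ to the distortion. In blocks without recovered records, use the estimate zero; their contribution vanishes with $\delta$.

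Finally, fix all hashes, dithers, message maps, and local randomness so that the probability of a decoding failure or an excessive empirical distortion is $o(1)$. Since $c\gamma^2\lambda=2^{O(\Lambda)}$, this proves Theorem 1(ii). ∎

### G. Finite-Field Channels

Assume the conditions of Theorem 2, and measure information in units of $\log q$. View $n$ channel uses as one use over $\mathbb F=\mathbb F_{q^n}$. Repeat Subsections B–E with subspaces, treating both links as strong and setting $\alpha=0$. There is no quantization and no check. A hash of length $l$ now consists of $l$ random $\mathbb F$-linear combinations of the rows of a generator. The length of $t_k$ is exactly $\sigma_k-l_2-\operatorname{length}(d_k)$.

Every hash length equals the corresponding increase in dimension. Hence the following statements hold together with probability tending to one:

- The input hashes of each transmitter are linearly independent, so every $\xi_k$ can be sent.
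- The layer-2 hashes, $d_k$, and $t_k$ span $\mathbf V_k$ modulo $\mathbf E_{\bar k}$, so they determine the record.

Layer 1 is observed directly by transmitter $\bar k$, and $\hat r_k=r_k\le C_k=l_1$. The outputs (8) are exact functions of $Y$, and all dimension counts are exact. Lemma 2 therefore achieves every point of $\mathcal P$ to within $\delta$, with distortion $O(\delta)$. Letting $\delta\to0$ proves Theorem 2. ∎
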